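# Weisfeiler Leman for Symmetric Data: Square-Root Depth Is Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks that simulate the 2-Weisfeiler-Leman (2-WL) test are used to separate highly symmetric graphs and point clouds, on which message passing fails. Their depth is the number of 2-WL iterations they perform. This number was recently shown to be $O(n)$ on graphs with $n$ nodes, which is optimal in the worst case. We determine how it depends on the symmetry of the input. Firstly, we prove that 2-WL stabilizes within $O(f\sqrt n)$ iterations on every weighted graph with $f$ node orbits, and hence within $O(\sqrt n)$ iterations on every vertex-transitive graph. The proof rests on an uncertainty principle for matrix algebras. Secondly, we construct matching examples, so the worst case is $\Theta(\min\{n,f\sqrt n\})$ for all $f$. Finally, we deduce the optimal depth of PPGN on symmetric inputs, a sharp $O(\sqrt n)$ bound on chains of association schemes, and orbit-dependent bounds for $k$-WL.

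## 1. Introduction

Symmetric inputs are a basic obstacle for graph learning. On a vertex-transitive graph, or a point cloud that is one orbit of a finite group of isometries, invariant message passing gives all nodes the same feature. The standard remedy is to keep features on pairs of nodes, as the 2-WL test and the PPGN architecture (Maron et al., 2019) do.

Hordan, Amir and Dym (2024) showed that this remedy needs little width. A PPGN with $T$ blocks and width $2d+1$ simulates $T$ iterations of 2-WL uniformly on a $d$-dimensional family of weighted graphs. The depth $T$ is a free parameter in their theorem. Three iterations separate all 3D point clouds (Delle Rose et al., 2023), while general graphs require $\Theta(n)$ (Fürer, 2001; Döring and Neuen, 2026).

Fürer's slow graphs have linearly many node orbits, so they say nothing about the most symmetric inputs. For vertex-transitive graphs, the best bounds known to us are the general $O(n)$ upper bound and the $\Omega(\log n)$ lower bound given by cycles. This leaves three questions. Does symmetry force 2-WL to stabilize early? If so, is polylogarithmic depth enough? And what follows for the networks and algebraic structures built on the test?

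### 1.1 Contributions

Let $T(n,f)$ be the largest number of iterations that 2-WL needs to stabilize on a weighted graph with at most $n$ nodes and at most $f$ node orbits. Our main result is

$$T(n,f)=\Theta\big(\min\{n,\ f\sqrt n\}\big),$$

with absolute constants, for all large $n$ and all $f\ge1$.

**Contribution 1: Symmetry forces fast stabilization.** We prove the upper bound. It holds even when $f$ counts only the node colors found by 2-WL, so actual automorphisms are not required.

**Contribution 2: Matching examples.** We prove the lower bound with simple undirected graphs, which for $f=1$ are Cayley graphs of abelian groups. Thus the number of iterations is sublinear whenever $f=o(\sqrt n)$, and can be linear already at $f=\sqrt n$.

**Contribution 3: Networks, association schemes and $k$-WL.** We determine the depth at which PPGN attains the full power of 2-WL on symmetric data. We also show that chains of association schemes on $n$ points have length $O(\sqrt n)$, and extend the upper bound to all $k$-WL tests.

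## 2. Related Work

**Iteration number.** Kiefer and Schweitzer (2016) improved the trivial bound $n^2$ to $O(n^2/\log n)$. Lichter, Ponomarenko and Schweitzer (2019) obtained $O(n\log n)$ by associating a chain of semisimple matrix algebras with the run of 2-WL. Our proof starts from their idea. Grohe, Lichter and Neuen (2023) extended it to $k$-WL. Döring and Neuen (2026) removed the logarithm by studying multiplicative sequences of matrix spaces. Our Lemma A.2 also serves to remove this logarithm, and we claim no novelty for it or for the $O(n)$ part of our theorem.

**Restricted graph classes.** Logarithmically many iterations of a higher-dimensional test identify graphs of bounded treewidth (Grohe and Verbitsky, 2006) and planar graphs (Grohe and Kiefer, 2021). Dona (2017) relates the iteration number to the logarithm of the diameter for Cayley and Schreier graphs whose edges are labeled by generators. Our examples show that unlabeled Cayley graphs can be exponentially slower.

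**Techniques.** Lemma A.4 is a noncommutative relative of the uncertainty principle of Donoho and Stark (1989). Our lower bound uses the sign twist of Cai, Fürer and Immerman (1992), and Fürer's (2001) idea of passing it along a narrow strip. The new step there is to fold the strip into a graph with few orbits.

## 3. Problem Setup

### 3.1 Mathematical Notation

A weighted graph $\mathcal G$ on $V=[n]$ assigns a feature $w_{ij}\in\mathbb R^D$ to every ordered pair. Simple graphs have 0/1 features. The *node orbits* of $\mathcal G$ are the orbits of its automorphism group on $V$.

We write $\odot$ for the entrywise product, $J$ for the all-ones matrix, $\mathbf 1_a$ for the indicator matrix of $a\subseteq V^2$, and $P_X$ for the coordinate projection onto $X\subseteq V$. The operator, Frobenius and maximum-entry norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$. Orthogonality of matrices refers to the Frobenius inner product. A product of matrix spaces is the span of the products of their elements. Logarithms are to base two.

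### 3.2 2-WL Tests

The initial color $\mathbf C_{(0)}(i,j)$ records $w_{ij}$, $w_{ji}$ and whether $i=j$. The update is

$$\mathbf C_{(t+1)}(i,j)=\Big(\mathbf C_{(t)}(i,j),\ \{\!\!\{(\mathbf C_{(t)}(i,l),\mathbf C_{(t)}(l,j))\}\!\!\}_{l\in V}\Big).$$

Two graphs are *separated by $t$ iterations* if their multisets of colors $\mathbf C_{(t)}$ differ. The *iteration number* $\mathrm{it}(\mathcal G)$ is the least $t$ for which $\mathbf C_{(t)}$ and $\mathbf C_{(t+1)}$ induce the same partition of $V^2$.

If 2-WL separates $\mathcal G$ from any graph $\mathcal G'$, it does so within $\mathrm{it}(\mathcal G)+1$ iterations. Indeed, suppose the multisets agree at that iteration. Then in both graphs each color at iteration $\mathrm{it}(\mathcal G)$ has the same unique successor, so all later iterations only rename colors.

### 3.3 WL Chains

A *configuration* is a partition $\mathcal P$ of $V^2$ in which the diagonal is a union of classes and the transpose of each class is a class. Its *fibers* are the sets $X\subseteq V$ for which $\{(i,i):i\in X\}$ is a class. Let $S(\mathcal P)$ be the space of complex matrices that are constant on every class. The configuration is *coherent* if this space is closed under matrix multiplication. An *association scheme* is a coherent configuration with one fiber.

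A *WL chain of length $T$* is a sequence of configurations $\mathcal P_0,\dots,\mathcal P_T$, each strictly finer than the previous one, such that $\mathcal P_T$ is coherent and the spaces $S_t=S(\mathcal P_t)$ satisfy

$$S_tS_t\subseteq S_{t+1}\qquad(0\le t<T).\tag{1}$$

The partitions computed by 2-WL form a WL chain of length $\mathrm{it}(\mathcal G)$. Their fibers are unions of node orbits.

### 3.4 Extensions and Limitations

The features may be arbitrary real vectors, and no genericity is assumed. We have not optimized the constants. The lower bound concerns graphs with at most $n$ nodes, and is not asserted for every individual order. Its Euclidean version uses point clouds of growing dimension. For $k\ge3$ we prove only upper bounds.

## 4. Stabilization of 2-WL on Symmetric Graphs

**Theorem 4.1 (upper bound).** *There is an absolute constant $C$ such that every WL chain on $n$ points whose last member has $f$ fibers has length at most $C\min\{n,f\sqrt n\}$. In particular, every weighted graph with $n$ nodes and at most $f$ node orbits satisfies*

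$$\mathrm{it}(\mathcal G)\le C\min\{n,f\sqrt n\}.$$

*Proof idea.* Take $f=1$. We follow both the partition and the matrix algebra that it generates.

A new class of density $\delta$ is a regular relation, so its operator norm is small. It therefore cannot be obtained from the old algebra by a modification of rank much below $1/\delta$. Conversely, a new projection of rank $m$ has constant diagonal, so its entries are small. It therefore forces a change of color on an $\Omega(1/m)$ fraction of all pairs.

Up to logarithms, the total density available is $1$ and the total rank available is $n$. Each step must spend density about $1/\sqrt n$ or rank about $\sqrt n$, which allows about $\sqrt n$ steps. Applying the two inequalities across all scales removes the logarithms. The full proof is in Appendix A.

## 5. Symmetric Graphs That Require Many Iterations

**Theorem 5.1 (lower bound).** *There are constants $c>0$ and $n_0$ with the following property. For all $n\ge n_0$ and $f\ge1$ there are two simple undirected graphs of the same order, at most $n$, each with at most $f$ node orbits, that 2-WL separates, but not within $c\min\{n,f\sqrt n\}$ iterations. For $f=1$ they are Cayley graphs of the same abelian group.*

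By Section 3.2, Theorems 4.1 and 5.1 give the formula for $T(n,f)$.

*Proof idea.* We replace each point of a base set of size $q\approx\sqrt n$ by a binary vector space of size $q$. A signal is a pair of base points together with a character of this space. Matrix multiplication moves a signal to another pair and keeps its character. Entrywise multiplication changes its character and keeps the pair. We lay out a route along which the two operations must alternate. With $f$ orbits there is room for $\Omega(fq)$ steps that do not interfere with each other. The two graphs differ by a sign at the end of the route. See Appendix B.

## 6. Consequences

The proofs for this section are in Appendix C.

### 6.1 The Depth of PPGN

We use Theorem 4.2 of Hordan et al. (2024). It states that for a $\sigma$-subanalytic family of weighted graphs of dimension $d$, and for almost every choice of parameters, their analytic PPGN with $T$ blocks and width $2d+1$ separates exactly those pairs in the family that $T$ iterations of 2-WL separate. Finite unions of affine subspaces are such families.

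**Corollary 6.1.** *For all $n,f,D$, there is an analytic PPGN of depth $O(\min\{n,f\sqrt n\})$ and width at most $2fnD+1$ that, for almost every choice of parameters, separates all 2-WL separable pairs of $n$-node weighted graphs with at most $f$ node orbits. At any width, this order of depth is necessary in the worst case over graphs with at most $n$ nodes. It is necessary even for distance matrices of point clouds in $\mathbb R^n$ with at most $f$ orbits under their isometry groups.*

### 6.2 Chains of Association Schemes

**Corollary 6.2.** *Every strictly refining chain of association schemes on $n$ points has length $O(\sqrt n)$. Length $\sqrt n$ is attained whenever $n$ is the square of a prime power.*

The same upper bound follows for chains of Schur rings over a group of order $n$, and for chains of transitive 2-closed permutation groups of degree $n$, since these objects are determined by their association schemes.

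### 6.3 Higher-Order Tests

For $k\ge3$, the $k$-WL test initially colors $\mathbf v\in V^k$ by its equalities and pairwise features. An iteration appends the multiset, over $z\in V$, of the lists of colors of $\mathbf v[1\leftarrow z],\dots,\mathbf v[k\leftarrow z]$. A shorter tuple is colored by repeating its last entry. Let $f_j$ be the number of stable colors of $j$-tuples.

**Corollary 6.3.** *For $k\ge3$, the $k$-WL test stabilizes within $O(\min\{nf_{k-2},\sqrt n\,f_{k-1}\})$ iterations, with an absolute constant. On vertex-transitive graphs this is $O(n^{k-2})$.*

## 7. Conclusion and Future Work

The worst-case depth of 2-WL is determined, up to a constant factor, by the numbers of nodes and of node orbits. Vertex-transitivity reduces it from $n$ to $\sqrt n$, and no further. It remains open whether Corollary 6.3 is sharp on vertex-transitive graphs. Our examples have imprimitive translation groups, so it is also natural to ask whether graphs with a primitive automorphism group stabilize faster.

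## Appendix A. Proof of Theorem 4.1

### A.1 Inclusions of Algebras

An *algebra* here is a subalgebra of $\mathbb C^{V\times V}$ that contains $I$ and is closed under adjoints. Up to a unitary change of basis, it has the form

$$\bigoplus_i \mathrm M_{d_i}\otimes I_{m_i},\qquad \sum_i d_im_i=n,$$

where $\mathrm M_d$ is the full $d\times d$ matrix algebra. Minimal projections in the $i$-th summand have rank $m_i$. We use two *elementary steps* that enlarge an algebra.

- A *split of type $(d,m)$* replaces a summand $\mathrm M_d\otimes I_{m+m'}$, where $m\le m'$, by $(\mathrm M_d\otimes I_m)\oplus(\mathrm M_d\otimes I_{m'})$.
- A *merge of type $(d,m)$* replaces $(\mathrm M_d\otimes I_m)\oplus(\mathrm M_{d'}\otimes I_m)$, where $d\le d'$, by $\mathrm M_{d+d'}\otimes I_m$.

The factorization in the next lemma is the standard description of inclusions (Bratteli, 1972).

**Lemma A.1.** *Every inclusion of algebras $\mathcal A\subseteq\mathcal B$ factors into elementary steps so that the following hold. Let $j$ be the number of steps and $R$ the sum of $dm$ over their types.*

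1. *The $\mathcal A$-bimodule $\mathcal B/\mathcal A$ has length at most $(j+1)^2$.*
2. *For each $B\in\mathcal B$ there is $A\in\mathcal A$ with $\|B-A\|_F^2\le8R\|B\|^2$.*

*Proof.* Decompose each simple $\mathcal B$-module into an orthogonal sum of simple $\mathcal A$-modules, which we call pieces. Let $\mathcal C$ consist of the elements of $\mathcal B$ that preserve every piece. It has one summand per piece, and $\mathcal A$ acts identically on isomorphic pieces after a unitary identification. Hence $\mathcal C$ arises from $\mathcal A$ by some number $s$ of splits, and $\mathcal B$ arises from $\mathcal C$ by some number $s'$ of merges.

Suppose that $\mathcal A$ has $b$ summands and that the $i$-th simple $\mathcal B$-module has $\lambda_i$ pieces. Then $\sum_i\lambda_i=b+s$ and $\sum_i(\lambda_i-1)=s'$. The linear maps between two pieces form a simple $\mathcal A$-bimodule. So $\mathcal B/\mathcal A$ has length

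$$\sum_i\lambda_i^2-b\le s+s'(s'+1)\le(j+1)^2.$$

For the second claim, undo the steps one at a time. To undo a split, replace the $d\times d$ matrix on the summand of multiplicity $m$ by the one on the summand of multiplicity $m'$. To undo a merge, delete the two off-diagonal corners. Neither operation increases the operator norm, and each changes the matrix by rank at most $2dm$. We reach $A\in\mathcal A$ with $\operatorname{rank}(B-A)\le2R$ and $\|B-A\|\le2\|B\|$. ∎

### A.2 Phases

Fix a WL chain of length $T\ge1$, and put $S_t=S_T$ for $t>T$. Set $t_0=0$. Given $t_k$, let $\mathcal A_k$ be the algebra generated by $S_{t_k}$, and let $t_{k+1}$ be the least $t>t_k$ with $\mathcal A_k\subseteq S_t$. Since $S_T$ is an algebra, $t_K=T$ for some $K$.

Write $U_k=S_{t_k}$, and let $\mathcal Q_k$ be the corresponding partition. Then

$$U_{k-1}\subseteq\mathcal A_{k-1}\subseteq U_k\subseteq\mathcal A_k\subseteq U_{k+1}.\tag{2}$$

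*Phase $k$*, for $1\le k\le K$, consists of the strict refinement from $\mathcal Q_{k-1}$ to $\mathcal Q_k$ and the inclusion $\mathcal A_{k-1}\subseteq\mathcal A_k$. Factor this inclusion into $j_k$ elementary steps as in Lemma A.1.

**Lemma A.2.** *We have $t_1\le1+2\log n$, and $t_{k+1}-t_k\le3+2\log(j_k+1)$ for $1\le k\le K$.*

*Proof.* The powers of $S_0$ increase strictly until they equal $\mathcal A_0$, so $S_0^{n^2}=\mathcal A_0$. Repeated use of (1) gives the first bound.

For the second, let $Z=\mathcal A_{k-1}U_k\mathcal A_{k-1}$. By (1) and (2), $Z\subseteq S_{t_k+2}$. The $\mathcal A_{k-1}$-bimodules $\mathcal A_{k-1}\subseteq Z\subseteq Z^2\subseteq\cdots$ increase strictly until they equal $\mathcal A_k$. Lemma A.1 gives $Z^{(j_k+1)^2}=\mathcal A_k$. Apply (1) again. ∎

This recovers the known bound $T=O(n)$. Each elementary step increases $\sum_i(2d_i-1)$, which is less than $2n$, so $\sum_kj_k\le2n$. Two consecutive values $j_k,j_{k+1}$ cannot both vanish, by (2) and $U_k\ne U_{k+1}$. Thus $K=O(n)$, and Lemma A.2 applies.

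From now on assume $f\le\sqrt n$, and put

$$N=f\sqrt n,\qquad r=\sqrt n/f.$$

We must show that $T=O(N)$.

### A.3 Events and Their Total Cost

Let $F(i)$ be the fiber of $\mathcal P_T$ containing $i$. Give $(i,i')\in V^2$ the measure $\mu(i,i')=1/(|F(i)||F(i')|)$. Then $\mu(V^2)=f^2$. If $X,Y$ are fibers of any member of the chain, then

$$\mu(a)\ge\frac{|a|}{|X||Y|}\qquad\text{for all }a\subseteq X\times Y.\tag{3}$$

Carry out the refinement in each phase by successive *cuts*, each of which divides one current class into two parts. In each cut, call a part of smaller measure *light*, breaking ties arbitrarily.

The *events* of a phase are its cuts and its elementary steps. Each event has a *mass* $u$ and a *grain* $v\le u$:

| Event | Mass $u$ | Grain $v$ |
|---|---|---|
| Cut with light part $a$ | $r\mu(a)$ | $r\mu(a)$ |
| Elementary step of type $(d,m)$ | $dm/r$ | $m/r$ |

For phase $k$, with sums and maximum taken over its events, define

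$$M_k=\sum u,\qquad h_k=\max\{1,\max 1/v\},\qquad G_k=\sum u^{3/4}\min\{1,v\}^{1/2}.$$

Put $M_{K+1}=0$. Since $1\le r\le\sqrt n$, every grain is at least $n^{-2}$, and so $h_k\le n^2$.

**Lemma A.3.** $\sum_kG_k\le52N$.

*Proof.* Let $g(v)=\min\{v^{3/4},v^{5/4}\}$. A cut contributes $g(v)$, and a step of type $(d,m)$ contributes $d^{3/4}g(v)$.

Consider any process that starts with positive numbers of sum $N$ and repeatedly divides one of them into two positive summands. The numbers of size at least $x$ that occur form a forest with at most $N/x$ leaves. Hence at most $N/x$ divisions have both summands at least $x$. Grouping the smaller summands $v$ into the intervals $[2^{l-1},2^l)$ gives

$$\sum g(v)\le\sum_{l\in\mathbb Z}\frac N{2^{l-1}}\,g(2^l)=2N\sum_{l\in\mathbb Z}2^{-|l|/4}\le24N.\tag{4}$$

The cuts form such a process, because $r\mu(V^2)=N$. They contribute at most $24N$.

Next, list each number $m_i/r$ with multiplicity $d_i$. The list sums to $n/r=N$. A merge leaves it unchanged, and a split of type $(d,m)$ performs $d$ divisions with smaller summand $m/r$. Since $d^{3/4}\le d$, the splits contribute at most $24N$ by (4).

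Finally, $\sum_id_i^{3/4}m_i$ lies between $0$ and $n$ and is unchanged by splits. A merge decreases it by

$$\big(d^{3/4}+d'^{3/4}-(d+d')^{3/4}\big)m\ge\tfrac14d^{3/4}m,$$

because $(d+d')^{3/4}-d'^{3/4}\le\frac34d\,d'^{-1/4}\le\frac34d^{3/4}$. As $g(v)\le v$, the merges contribute at most $4n/r=4N$. ∎

### A.4 The Uncertainty Principle

Call phase $k$ *calm* if $k\ge2$ and $\mathcal Q_{k-2}$ and $\mathcal Q_{k+1}$ have the same fibers. The fibers change at most $f-1$ times, so at most $3f$ phases are not calm.

**Lemma A.4.** *Every event of a calm phase $k$ satisfies*

$$v\,(M_{k-1}+M_k+M_{k+1})\ge\tfrac1{16}.$$

*Proof.* In this proof, "fiber" refers to the common fibers of $\mathcal Q_{k-2},\dots,\mathcal Q_{k+1}$. Two facts follow from (2).

- For fibers $X,Y$ we have $P_XJP_Y\in\mathcal A_{k-2}\subseteq U_{k-1}$. So each class of $\mathcal Q_{k-1}$ lies in a product of two fibers.
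- Every matrix in $\mathcal A_k\subseteq U_{k+1}$ has a diagonal that is constant on each fiber.

**Case 1: a cut.** Let its parts be $a,b$, labeled so that $|a|\le|b|$. They lie in one class of $\mathcal Q_{k-1}$, and hence in a product of fibers $X\times Y$. By (3), whichever part is light, $v\ge r|a|/(|X||Y|)$.

The matrix $B=\mathbf 1_a$ belongs to $\mathcal A_k$. The diagonals of $BB^*$ and $B^*B$ list its row and column sums, which are therefore $|a|/|X|$ on $X$ and $|a|/|Y|$ on $Y$. It follows that $\|B\|^2\le|a|^2/(|X||Y|)$.

Undo the elementary steps of phases $k$ and $k-1$, as in the proof of Lemma A.1(2). This gives $A\in\mathcal A_{k-2}$ with

$$\|B-A\|_F^2\le8r(M_{k-1}+M_k)\frac{|a|^2}{|X||Y|}\le8|a|\,v\,(M_{k-1}+M_k).$$

On the other hand, $A\in U_{k-1}$ takes a constant value $z$ on $a\cup b$. Thus

$$\|B-A\|_F^2\ge|a||1-z|^2+|b||z|^2\ge|a|/2.$$

Comparing the two bounds proves the claim.

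**Case 2: an elementary step $\mathcal C\subset\mathcal C'$ of type $(d,m)$.** Here $\mathcal A_{k-1}\subseteq\mathcal C\subset\mathcal C'\subseteq\mathcal A_k$. We first construct $W\in\mathcal C'$, orthogonal to $\mathcal C$ and supported on a product of fibers $X\times Y$, such that

$$\|W\|_F^2\ge m/2,\qquad\|W\|_{\max}\le\frac{2m}{\sqrt{|X||Y|}}.\tag{5}$$

The projections $P_X$ belong to $\mathcal C$ and sum to $I$. Therefore every summand of $\mathcal C$ has a minimal projection lying below some $P_X$. Any projection $p\in\mathcal A_k$ below $P_X$ has constant diagonal on $X$. Its columns indexed by $X$ thus have squared norm $\operatorname{rank}(p)/|X|$. In particular $\|p\|_{\max}\le\operatorname{rank}(p)/|X|$.

For a split, take a minimal projection $p\le P_X$ in the summand being split. It has rank $m+m'$ and contains a projection $p_1\in\mathcal C'$ of rank $m$. Put $Y=X$ and

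$$W=p_1-\frac m{m+m'}\,p.$$

We have $W=pWp$, $\operatorname{tr}W=0$ and $p\,\mathcal C\,p=\mathbb Cp$, so $W\perp\mathcal C$. Also $\|W\|_F^2=mm'/(m+m')\ge m/2$ and $\|W\|_{\max}\le2m/|X|$.

For a merge, take minimal projections $p\le P_X$ and $p'\le P_Y$ in the two summands. Both have rank $m$, and there is a partial isometry $W\in\mathcal C'$ with $WW^*=p$ and $W^*W=p'$. Since $p\,\mathcal C\,p'=0$, we have $W\perp\mathcal C$. Moreover $\|W\|_F^2=m$. The identity $W=pWp'$ and the column norms of $p,p'$ give $\|W\|_{\max}\le m/\sqrt{|X||Y|}$. This establishes (5).

Now let $E$ be the union of the light parts of all cuts in phases $k$ and $k+1$. Then $r\mu(E)\le M_k+M_{k+1}$. For each class $c$ of $\mathcal Q_{k-1}$, the set $c\setminus E$ is a single class of $\mathcal Q_{k+1}$, namely the one reached by always following the part that is not light.

The matrix $W$ is constant on $c\setminus E$ because $W\in U_{k+1}$. It sums to zero on $c$ because $\mathbf 1_c\in\mathcal C$. Hence $\sum_{c\setminus E}|W|\le\sum_{c\cap E}|W|$. Summing over $c$, and using (3) and (5), we obtain

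$$\frac m2\le\|W\|_F^2\le2\,|E\cap(X\times Y)|\,\|W\|_{\max}^2\le8m^2\mu(E).$$

Therefore $v(M_k+M_{k+1})\ge m\mu(E)\ge1/16$. ∎

### A.5 Summing over the Phases

Every phase contains a cut, so $h_k=1$ implies $M_k\ge1$. Together with Lemma A.4, this shows that each calm phase satisfies

$$h_k\le16(M_{k-1}+M_k+M_{k+1}).$$

Let $H=\sum_kh_k^{1/4}$ and $\Sigma=\sum_kM_k^{1/4}$. Each of the at most $3f$ remaining phases has $h_k^{1/4}\le\sqrt n$. Consequently

$$H\le3N+6\Sigma.\tag{6}$$

Subadditivity of $x^{3/4}$ gives $G_k\ge M_k^{3/4}h_k^{-1/2}$, that is, $M_k^{1/4}\le G_k^{1/3}(h_k^{1/4})^{2/3}$. By Hölder's inequality and Lemma A.3,

$$\Sigma\le(52N)^{1/3}H^{2/3}.\tag{7}$$

Inequalities (6) and (7) imply $H=O(N)$, and then $\Sigma=O(N)$.

Phase $k$ has at least $j_k+1$ events, each of mass at least $1/h_k$. So $j_k+1\le M_kh_k$. Using Lemma A.2, the inequality $\log x\le3x^{1/4}$ and $K\le H$, we conclude that

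$$T\le1+2\log n+\sum_{k=1}^K\big(3+2\log(M_kh_k)\big)\le1+2\log n+9H+6\Sigma=O(N).\qquad∎$$

## Appendix B. Proof of Theorem 5.1

Let $q\ge2^{12}$ be a power of two, and put $\lambda=q/2^{10}$. Suppose that $f=1$, or that $f$ is a power of two with $16\le f\le q$. We construct two graphs with $21q^2$ nodes and at most $f$ orbits whose separation takes $\Omega(fq)$ iterations.

This suffices. Given $n$, choose the largest $q$ with $21q^2\le n$, and replace $f$ by the largest admissible value not exceeding it. The quantity $\min\{n,f\sqrt n\}$ changes by at most a constant factor.

### B.1 A Folded Strip

A *matching* is a nonempty, symmetric, irreflexive relation in which each point has at most one partner. We identify it with its adjacency matrix. Its *support* is the set of matched points.

**Lemma B.1.** *There are a set $Q$ of size $q$, an abelian group $\Lambda$ acting freely on $Q$ with $f$ orbits, an integer $L\ge\lambda f/4$, and $\Lambda$-invariant matchings $e_0,\dots,e_L,d_1,\dots,d_L$, pairwise disjoint as sets of pairs, with the following properties. Call $\{e_{t-1},d_t,e_t\}$ triangle $t$, and let its support be the union of the three supports.*

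1. *If $(x,y)$ and $(y,z)$ lie in different members of a triangle, then $(x,z)$ lies in the third. Moreover, $e_{t-1}d_t+d_te_{t-1}$ is a positive multiple of $e_t$.*
2. *The support of a triangle consists of at most three orbits. Each orbit lies in the support of at most $3\lambda$ triangles.*

*Proof.* For $f=1$, let $Q=\Lambda=\mathbb F_2^{\log q}$ and $L=\lambda$. Choose $a_0,\dots,a_L$ so that all the vectors $a_t$ and $a_{t-1}+a_t$ are nonzero and distinct. This can be done greedily, since at most $4L<q$ values are forbidden at each step. Let $e_t$ match $x$ with $x+a_t$, and let $d_t$ match $x$ with $x+a_{t-1}+a_t$. Both properties are immediate.

For $f\ge16$, let $Q=[f]\times\Lambda$ with $|\Lambda|=q/f$, and let $L=\lambda f/2-2$. We choose points $x_0,\dots,x_{L+1}$. The matching $e_t$ consists of the translates of $\{x_t,x_{t+1}\}$, and $d_t$ consists of the translates of $\{x_{t-1},x_{t+1}\}$. We require that the matchings be disjoint, that any three consecutive points lie in different orbits, and that no orbit contain more than $\lambda$ terms of the sequence.

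Start with $x_0,x_1$ in different orbits. When choosing $x_{t+1}$, at most $f/2$ orbits are full. Excluding these and the orbits of $x_{t-1},x_t$ leaves at least $3q/8$ points. The union of the earlier matchings has degree at most $4\lambda$, because each term of the sequence is an endpoint of at most four chosen pairs. So at most $8\lambda<3q/8$ points are already matched to $x_{t-1}$ or $x_t$, and a valid choice exists.

The translates of $\{x_{t-1},x_t,x_{t+1}\}$ are disjoint, which gives property 1. Each term of the sequence occurs in at most three triangles, which gives property 2. ∎

Let $B=\mathbb F_2^{\log q}$. We attach a label $\beta_t\in B$ to triangle $t$, and the label $\gamma_t=\beta_t+\beta_{t+1}$ to the matching $e_t$ for $0<t<L$. Call these labeled triangles and matchings *items*. We choose the labels so that

$$\text{all labels are nonzero, and distinct items with equal labels have disjoint supports.}\tag{8}$$

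This can again be done greedily. When $\beta_t$ is chosen, at most $9\lambda$ earlier triangles and $9\lambda$ earlier matchings meet the support of triangle $t$. Requiring $\beta_t$ and $\gamma_{t-1}$ to avoid their labels and zero excludes at most $36\lambda+2<q$ values. The two new labels differ because $\beta_{t-1}\ne0$.

### B.2 The Two Graphs

For $\beta\in B$, let $\chi_\beta$ be the $B\times B$ matrix with entries $(-1)^{\beta\cdot(b+b')}$. Then

$$\chi_\beta\odot\chi_{\beta'}=\chi_{\beta+\beta'},\qquad\chi_\beta\chi_{\beta'}=\begin{cases}q\chi_\beta,&\beta=\beta',\\0,&\beta\ne\beta'.\end{cases}\tag{9}$$

The entries of $\chi_\beta$ sum to zero unless $\beta=0$. On $Q\times B$ define

$$X_t=e_t\otimes\chi_{\beta_{t+1}}\quad(t<L),\qquad Y_t=e_t\otimes\chi_{\beta_t}\quad(t>0),$$

$$\Phi=\sum_{t=1}^Ld_t\otimes\chi_{\beta_t},\qquad\Psi=\sum_{t=1}^{L-1}e_t\otimes\chi_{\gamma_t}.$$

The four matrices $\Phi,\Psi,X_0,\pm Y_L$ are symmetric, have entries in $\{0,1,-1\}$, and are nonzero on disjoint sets of pairs. Let $R_3^\pm,\dots,R_{10}^\pm$ be the eight 0/1 matrices marking their positive and their negative entries. The sum of these eight matrices has row sums at most $9\lambda q$.

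Let $C_j$ be the distance-$j$ matrix of the cycle $\mathbb Z_{21}$. Define $\mathcal G^\pm$ on $(Q\times B)\times\mathbb Z_{21}$ by the adjacency matrix

$$A^\pm=J\otimes C_1+I\otimes C_2+\sum_{j=3}^{10}R_j^\pm\otimes C_j.$$

These are simple undirected graphs. The abelian group $\Lambda\times B\times\mathbb Z_{21}$ acts freely on each by automorphisms, with $f$ orbits. For $f=1$ they are therefore Cayley graphs.

### B.3 Few Iterations Do Not Separate Them

Let $s\ge0$ with $2s<L$. We declare some triples $(x,y,\beta)\in Q^2\times B$ *present at time $s$*, each with a sign.

- The triple is present with sign $+$ in each of the following cases: $\beta=0$; $x=y$; $(x,y)\in d_t$ and $\beta=\beta_t$; $(x,y)\in e_t$ and $\beta=\gamma_t$.
- If $(x,y)\in e_t$ and $\beta\in\{\beta_t,\beta_{t+1}\}$, omitting undefined labels, the triple is present with sign $+$ when $t\le s$, and with sign $-$ when $t\ge L-s$.

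Let $\mathcal S_s$ be the span of the pairs of matrices

$$(\mathbf 1_{\{(x,y)\}}\otimes\chi_\beta,\ \ \varepsilon\,\mathbf 1_{\{(x,y)\}}\otimes\chi_\beta),$$

over present triples $(x,y,\beta)$ with sign $\varepsilon$. Operations on pairs are componentwise. These spaces have three properties.

**(a) The two matrices in a pair have the same entry sum.** Only $\beta=0$ contributes, and its sign is $+$.

**(b) $\mathcal S_s$ is closed under $\odot$ and contains $(I,I)$ and $(J,J)$.** For fixed $(x,y)$, the present labels form a subgroup of $B$ on which the sign is multiplicative, so closure follows from (9). The triples with $x=y$ give $(I,I)$, and those with $\beta=0$ give $(J,J)$. By polynomial interpolation, $\mathcal S_s$ is closed under all entrywise functions of finitely many members.

**(c) If $2(s+1)<L$, then $\mathcal S_s\mathcal S_s\subseteq\mathcal S_{s+1}$.** By (9), it suffices to take present triples $(x,y,\beta)$ and $(y,z,\beta)$, and show that $(x,z,\beta)$ is present at time $s+1$ with the product of their signs. This is immediate if $\beta=0$ or if two of $x,y,z$ coincide.

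Otherwise both triples come from items with label $\beta$ whose supports contain $y$. By (8) they come from the same item. As $x\ne z$, that item is a triangle $t$, and the two pairs lie in different members of it. So $(x,z)$ lies in the third member.

At least one of the two given pairs lies in $e_{t-1}$ or $e_t$, which forces $t\le s+1$ or $t\ge L-s$. At time $s+1$, all of $e_{t-1},d_t,e_t$ are then present with label $\beta_t$, with signs $(+,+,+)$ or $(-,+,-)$. In both cases the product of any two signs is the third. This proves (c).

Tensoring both components with arbitrary $21\times21$ matrices gives spaces $\mathcal S_s\otimes\mathrm M_{21}$ with the same three properties. The pair $(A^+,A^-)$ lies in $\mathcal S_0\otimes\mathrm M_{21}$. A color at iteration $s+1$ is an entrywise function of the color indicators at iteration $s$ and their pairwise matrix products. By induction, using (b) and (c), the pair of indicators of each color at iteration $s$ lies in $\mathcal S_s\otimes\mathrm M_{21}$. By (a), the graphs are not separated by $s<L/2$ iterations.

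### B.4 The Test Eventually Separates Them

Call a pair $(Z^+,Z^-)$ of matrices *definable* if its components are obtained by applying one common function to the colors of $\mathcal G^+$ and $\mathcal G^-$ at some iteration. Definable pairs are closed under matrix products and entrywise functions. It suffices to find a definable pair with different entry sums. We omit the superscript when the components agree.

Each node has at most $2+18\lambda q\le q^2/50$ edges outside $J\otimes C_1$. So the entries of $(A^\pm)^2$ are within $q^2/25$ of those of $q^2J\otimes C_1^2$. The matrix $C_1^2$ has entries $2$ on the diagonal and at most $1$ elsewhere. Thresholding therefore defines $J\otimes I$.

The entries of $(J\otimes I)A^\pm(J\otimes I)$ equal $q^4$ exactly on the nonzero entries of $J\otimes C_1$, so this matrix is definable. Its powers determine every $J\otimes C_j$. Entrywise multiplication by $A^\pm$ then gives $I\otimes C_2$ and $R_j^\pm\otimes C_j$. The graph $C_2$ is connected, so the powers of $I\otimes C_2$ determine $I\otimes J$. Finally,

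$$R_j^\pm\otimes I=\tfrac12\big((R_j^\pm\otimes C_j)(I\otimes J)\big)\odot(J\otimes I).$$

Thus $\Phi,\Psi,X_0$ and $\pm Y_L$, each tensored with $I$, are definable. By (8), (9) and Lemma B.1,

$$Y_t=\operatorname{sgn}(X_{t-1}\Phi+\Phi X_{t-1})\quad(1\le t\le L),\qquad X_t=Y_t\odot\Psi\quad(0<t<L),$$

where the sign is taken entrywise. By induction, the pair $(Y_L\otimes I,Y_L\otimes I)$ is definable. Its entrywise product with $(Y_L\otimes I,-Y_L\otimes I)$ has positive entry sum in the first component and negative entry sum in the second. So 2-WL separates the graphs, and by Section B.3 it needs at least $L/2\ge fq/2^{13}$ iterations. ∎

## Appendix C. Proofs of the Corollaries

**Proof of Corollary 6.1.** A permutation group with at most $f$ orbits on $V$ has at most $fn$ orbits on $V^2$. The input tensors of the graphs in question therefore form a finite union of affine subspaces of dimension at most $fnD$. By Theorem 4.1 and Section 3.2, every separable pair is separated within $C\min\{n,f\sqrt n\}+1$ iterations. The quoted theorem of Hordan et al. gives the network.

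A PPGN with $T$ blocks separates only pairs that $T$ iterations of 2-WL separate, so Theorem 5.1 gives the lower bound. For its Euclidean form, let $A$ be the adjacency matrix of either graph. The matrix $I+A/n$ is positive definite, so it is the Gram matrix of points in $\mathbb R^n$. Their squared distances are $2-2/n$ on edges and $2$ on non-edges. Hence 2-WL behaves identically on the graph and on the distance matrix, and every graph automorphism is induced by an isometry. ∎

**Proof of Corollary 6.2.** Such a chain is a WL chain with one fiber, so Theorem 4.1 applies.

For sharpness we use the classical affine-plane schemes. Let $V=\mathbb F_q^2$, partition the $q+1$ directions into groups, and color each pair of distinct points by the group of its direction. If $E_\ell$ is the matrix of the relation "lying on a common line of direction $\ell$", then $E_\ell^2=qE_\ell$ and $E_\ell E_{\ell'}=J$ for $\ell\ne\ell'$. So every grouping gives an association scheme. Detaching one direction at a time gives a chain of length $q=\sqrt n$. ∎

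**Proof of Corollary 6.3.** At every iteration, the color of a $k$-tuple determines the color of any $k$-tuple formed from specified entries of it. This follows by induction: after one entry of the latter tuple is replaced, it uses at most $k-1$ entries of the former.

For $\mathbf w\in V^{k-2}$, call the partition of $V^2$ by the colors of $(\mathbf w,x,y)$ the *slice* at $\mathbf w$. After repetitions are deleted, its successive values form a WL chain. Let $f(\mathbf w)$ be the final number of fibers. By Theorem 4.1 the slice changes at most $C\min\{n,f(\mathbf w)\sqrt n\}$ times.

The color of $\mathbf w$ at iteration $t+2$ determines the set of iteration-$t$ colors in its slice. So slices at tuples of equal stable color change at the same iterations. Over one representative of each stable color we have $\sum f(\mathbf w)\le f_{k-1}$, since the color of $(\mathbf w,x)$ determines that of $\mathbf w$. Hence at most $C\min\{nf_{k-2},\sqrt n f_{k-1}\}$ iterations change some slice.

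Suppose that the partition of $V^k$ changes from iteration $t$ to $t+1$, but no slice changes. Take tuples $(\mathbf w,x,y)$ and $(\mathbf w',x',y')$ that have equal colors at $t$ and different colors at $t+1$. The new color of the first cannot occur in the slice at $\mathbf w'$, because that slice would then have changed. So $\mathbf w$ and $\mathbf w'$ have equal colors at $t$ and different colors at $t+3$. The partition of $V^{k-2}$ changes fewer than $f_{k-2}$ times, so there are at most $3f_{k-2}$ such iterations.

Adding the two counts, and using $f_{k-2}\le f_{k-1}$, proves the bound. A vertex-transitive graph has at most $n^{k-3}$ orbits on $(k-2)$-tuples, which gives the last assertion. ∎
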